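\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{\LARGE\bf An Elementary Convergence Proof for\\ Primal-Dual Distributed GTD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the projected primal-dual distributed gradient temporal-difference (DGTD) algorithm of Lee, Yoon, and Hovakimyan converges almost surely to its set of stationary points. Summation by parts shows that a residual vanishes on average, so that some cluster point is stationary. A distance inequality then makes this point the limit. No differential equation is used, and the only result needed from probability is the convergence of martingales bounded in $L^2$. The solution may lie on the boundary of the constraint boxes.
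\end{abstract}

\section{Introduction}

Our aim is to prove by elementary means the main theorem of Lee, Yoon, and Hovakimyan~\cite[Prop.~6]{lyh}. In their DGTD algorithm, a network of agents with private rewards estimates the value function of the average reward. Each agent takes a stochastic primal-dual step, based on the GTD method~\cite{sutton}, and projects the result onto a box. The theorem asserts that the iterates almost surely approach the stationary points of the associated projected ODE.

The argument in~\cite{lyh} applies the Kushner--Clark theorem~\cite{ky} and a Lyapunov function for that ODE. Its Lyapunov step treats the mean update as a gradient, which it is not (Remark~\ref{rem:gap}). The Kushner--Clark theorem is itself substantial, and a detailed treatment for boxes was given in~\cite{bm}. In~\cite{lh}, finite-time bounds were obtained for the averaged iterates of a modified algorithm. In~\cite{ll}, the last iterate of a related TD algorithm without projections was bounded in mean square. Neither result contains the theorem, and we know of no later proof of it.

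Projected saddle-point dynamics were studied in continuous time in~\cite{hl,hobd}, through invariance principles and a description of the limit sets. The closest case is~\cite[Ex.~26]{hl}, a three-dimensional system coupled in the same way as the consensus variables of DGTD. It shows that a projection can make a stable system oscillate. Both there and in~\cite[Thm.~3]{hobd}, oscillations are excluded when they would violate a sign condition.

The contribution of this paper is a complete proof that works directly on the iterates, one block of variables at a time. Several ingredients are known. Steps~1 and~5 are the usual quasi-Fej\'er argument~\cite{ermoliev,rs}. The residual is the natural residual of a variational inequality~\cite{fp}, and the potential in Step~4 differs by a quadratic from the gap function of~\cite{fukushima}. Averaging the discrete derivative of a test function is the idea behind the closed measures of~\cite{bpr,br}, although we need no measures. Step~3 is a discrete counterpart of the sign arguments in~\cite{hl,hobd}.

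One benefit of this route is that it removes the interpolation of the iterates, the limiting ODE, and the stability theory of discontinuous systems. A second is that it gives convergence to a single point. A third is that the limit is easily identified: for large enough boxes it solves the unconstrained problem, as was anticipated in~\cite{lyh}. We do not obtain a rate of convergence.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_D^2:=z^TDz$, $[z]_j$ for the $j$-th coordinate of $z$, and $t^+:=\max(t,0)$. A \emph{box} is a product of compact intervals of positive length, called its sides. For a box $K$, the normal cone at $p\in K$ is
\[
N_K(p):=\{u:(z-p)^Tu\le0\ \text{for all }z\in K\}.
\]
The projection $\Gamma_K$ clips each coordinate to its side. It is nonexpansive and satisfies
\begin{align}
&(z-\Gamma_K(u))^T(u-\Gamma_K(u))\le0\quad\text{for all }z\in K,\label{eq:proj}\\
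&\nabla_u\tfrac12{\rm dist}(u,K)^2=u-\Gamma_K(u).\label{eq:dist}
\end{align}
Moreover, $\Gamma_K(p+u)=p$ if and only if $u\in N_K(p)$. Each of these facts can be checked one coordinate at a time.

\subsection{Graph theory}
The agents $1,\ldots,N$ are the nodes of a connected undirected graph with neighbor sets ${\cal N}_i$ and Laplacian $L$. The symmetric matrix $\bar L:=L\otimes I_q$ acts on a stack $z$ of vectors $z_1,\ldots,z_N\in{\mathbb R}^q$ by $(\bar Lz)_i=\sum_{j\in{\cal N}_i}(z_i-z_j)$.

\section{Distributed reinforcement learning overview}

We recall the setting of~\cite{lyh}. The agents' fixed policies induce a finite ergodic Markov chain with transition matrix $P$ and positive stationary distribution $d$. Let $D:={\rm diag}(d)$, let $\gamma\in(0,1)$ be the discount factor, and let $r_i(s)$ be the expected reward of agent $i$ in state $s$. The feature matrix $\Phi$ has rows $\phi(s)^T$ and full column rank $q$. Put
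\[
G:=I_N\otimes\Phi^TD\Phi,\qquad B:=I_N\otimes\Phi^TD(I-\gamma P)\Phi,
\]
and let $c$ be the stack of the vectors $\Phi^TDr_i$. The matrix $G$ is positive definite. Jensen's inequality gives $\|Pz\|_D\le\|z\|_D$, so $z^TD(I-\gamma P)z\ge(1-\gamma)\|z\|_D^2$ and $B$ is nonsingular.

The agents seek the solution $w^\circ$ of the projected Bellman equation
\[
\Phi^TD(I-\gamma P)\Phi w^\circ=\frac1N\sum_{i=1}^N\Phi^TDr_i.
\]

\section{Convergence of the primal-dual DGTD algorithm}

Agent $i$ stores $\theta_i,v_i,\mu_i,w_i\in{\mathbb R}^q$. Stacking over the agents gives the four \emph{blocks} of $x=(\theta,v,\mu,w)$, which is constrained to a box $C=C_\theta\times C_v\times C_\mu\times C_w$.

At time $k$, each agent obtains a pair $(s,s')$ whose law, given the past, is $d(s)[P]_{ss'}$. Different agents' pairs may be dependent. With $\phi:=\phi(s)$ and $\phi':=\phi(s')$, agent $i$ computes
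\begin{align*}
\theta_{i,k+1/2}&=\theta_{i,k}+\alpha_k\phi\,[r_i(s)-\phi^T\theta_{i,k}]\\
&\qquad-\alpha_k\phi(\phi-\gamma\phi')^Tw_{i,k},\\
v_{i,k+1/2}&=v_{i,k}+\alpha_k[(\bar Lw_k)_i-v_{i,k}],\\
\mu_{i,k+1/2}&=\mu_{i,k}+\alpha_k(\bar Lw_k)_i,\\
w_{i,k+1/2}&=w_{i,k}+\alpha_k(\phi-\gamma\phi')\phi^T\theta_{i,k}\\
&\qquad-\alpha_k(\bar Lv_k+\bar L\mu_k)_i.
\end{align*}
Then $x_{k+1}=\Gamma_C(x_{k+1/2})$. The step sizes satisfy
\begin{equation}\label{eq:steps}
\alpha_k>0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.
\end{equation}
Discarding the first step if necessary, we take $x_0\in C$.

Separating the conditional mean from the noise gives
\begin{equation}\label{eq:rec}
x_{k+1}=\Gamma_C\big(x_k+\alpha_k(f(x_k)+\varepsilon_k)\big),
\end{equation}
where
\[
f(x)=\begin{bmatrix}f_\theta\\f_v\\f_\mu\\f_w\end{bmatrix}
:=\begin{bmatrix}c-G\theta-Bw\\ \bar Lw-v\\ \bar Lw\\ B^T\theta-\bar Lv-\bar L\mu\end{bmatrix}=:-Ax-b.
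\]
The noise $\varepsilon_k$ has conditional mean zero, and its $\mu$-block vanishes. It is bounded by a constant because $C$ is compact and the chain is finite. The off-diagonal blocks of $A$ cancel in its quadratic form, so
\begin{equation}\label{eq:Q}
Q(x):=x^TAx=\|\theta\|_G^2+\|v\|^2.
\end{equation}
The stationary points of the projected ODE in~\cite{lyh} form the set
\[
{\cal P}:=\{x\in C:-Ax-b\in N_C(x)\}.
\]

Define $w^*:={\bf 1}\otimes w^\circ$, $\theta^*:=G^{-1}(c-Bw^*)$, $v^*:=0$, and ${\cal F}:=\{\mu:\bar L\mu=B^T\theta^*\}$. The hypothesis on the boxes is that of~\cite[Assumption~3]{lyh}.

\begin{assumption}\label{as:box}
For some $\mu^*\in{\cal F}$, the point $x^*:=(\theta^*,v^*,\mu^*,w^*)$ belongs to $C$.
\end{assumption}

Substitution gives $f(x^*)=0$, and hence $x^*\in{\cal P}$. We can now state the main result.

\begin{proposition}[Convergence of DGTD]\label{prop:main}
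Under Assumption~\ref{as:box} and~\eqref{eq:steps}, with probability one $x_k$ converges to a point of ${\cal P}$. In particular, ${\rm dist}(x_k,{\cal P})\to0$ with probability one.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The proof follows the structure of $f$. By~\eqref{eq:Q}, the blocks $\theta$ and $v$ settle on average. This forces each coordinate of $\bar Lw$ to keep one sign on average, so the bounded variable $\mu$ must slow down. Since $f_w$ does not depend on $w$, the last block then behaves like projected ascent on a linear function.

\begin{remark}\label{rem:gap}
The stability argument in~\cite[Prop.~7]{lyh} takes $V(x)=x^T(Ax+b)$ and uses $\nabla V=Ax+b$. In fact $\nabla V=(A+A^T)x+b$, and no function has gradient $Ax+b$, since $A$ is not symmetric. This $V$ can also increase along the ODE. With zero rewards we have $V=Q$, and a trajectory starting at an interior point with $\theta=v=0$ and $w\ne0$ moves from $V=0$ to $V>0$. We use no result of~\cite{lyh}.
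\end{remark}

The next result identifies the limit.

\begin{proposition}\label{prop:limit}
Under the same hypotheses, the following hold with probability one. First, $\theta_k\to\theta^*$ and $v_k\to0$. If $\theta^*$ is interior to $C_\theta$, then $w_{i,k}\to w^\circ$ for every agent $i$. If also $w^*$ is interior to $C_w$, then $\lim_k\mu_k\in{\cal F}$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:limit}.
\end{proof}

\section{Examples}

Both examples have two adjacent agents, one state, $\Phi=1$, and zero rewards. There is then no noise, and Assumption~\ref{as:box} holds with $x^*=0$.

\begin{example}
The term ``box'' is not defined in~\cite{lyh}. The theorem would be false if sides were allowed to be single points, because of an oscillation like that in~\cite[Ex.~26]{hl}.

Take $C_\theta=C_v=\{0\}$ and $C_\mu=C_w=[-1,1]^2$. For $\mu_k=m_k(1,-1)^T$ and $w_k=n_k(1,-1)^T$, an unclipped step reads
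\[
m_{k+1}=m_k+2\alpha_kn_k,\qquad n_{k+1}=n_k-2\alpha_km_k.
\]
It multiplies $m_k^2+n_k^2$ by $1+4\alpha_k^2$. Choose the initial point so that $R:=(m_0^2+n_0^2)\prod_k(1+4\alpha_k^2)$ lies in $(0,1)$. Then $\mu$ and $w$ are never clipped, and $m_k^2+n_k^2\to R$. At every cluster point, $(\mu,w)$ is interior and $(f_\mu,f_w)=(2w,-2\mu)\ne0$. Thus no cluster point lies in ${\cal P}$.
\end{example}

\begin{example}
The condition on $\theta^*$ in Proposition~\ref{prop:limit} cannot be omitted. Take $C_\theta=[0,1]^2$, and let the other boxes be $[-1,1]^2$. At $x=(0,0,0,t{\bf 1})$ with $0<t\le1$, the only nonzero block of $f$ is $f_\theta=-(1-\gamma)t{\bf 1}\in N_{C_\theta}(0)$. The algorithm started at $x$ stays there, although $w\ne w^*$.
\end{example}

\section{Conclusion}

We proved the convergence theorem for DGTD from the projection inequality, summation by parts, and martingale convergence. The proof covers solutions on the boundary and gives convergence to a point. Rates for the last iterate in the boundary case, and sampling along a single trajectory, are left for future work.

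\appendices

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

The residual
\[
\rho(x):=\Gamma_C(x+f(x))-x
\]
is Lipschitz, and its zeros in $C$ are exactly the points of ${\cal P}$. The letter $y$ stands for any of the blocks $\theta,v,\mu,w$, and a subscript $y$ selects that block.

The partial sums of
\begin{equation}\label{eq:mart}
\sum_k\alpha_k\varepsilon_k,\quad\sum_k\alpha_kx_k^T\varepsilon_k,\quad\sum_k\alpha_k\rho_y(x_k)^T\varepsilon_{y,k}
\end{equation}
are martingales with increments $O(\alpha_k)$. By~\eqref{eq:steps} they are bounded in $L^2$, so they converge almost surely. Fix a sample path on which they all converge. The rest of the proof is deterministic.

We suppress the index $k$ and evaluate functions of $x$ at $x_k$. For a sequence $a$, put $(\Delta a)_k:=(a_{k+1}-a_k)/\alpha_k$. By~\eqref{eq:rec} and nonexpansiveness, $\Delta x$ is bounded. Hence so is $\Delta h$ for every Lipschitz function $h$ on $C$. For real sequences, write
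\[
a\approx a'\quad\text{if}\quad\lim_{n\to\infty}\frac{\sum_{k<n}\alpha_k(a_k-a'_k)}{\sum_{k<n}\alpha_k}=0.
\]
This relation is linear, and we use two rules for it.
\begin{itemize}
\item If $\sum_k\alpha_ka_k$ has bounded partial sums, then $a\approx0$. In particular, $O(\alpha)\approx0$, and $\Delta a\approx0$ for every bounded $a$.
\item If $|a'|\le Ma$ for a constant $M$ and $a\approx0$, then $a'\approx0$. Also, $a^2\approx0$ implies $|a|\approx0$, by Cauchy--Schwarz.
\end{itemize}

\begin{lemma}\label{lem:res}
If $\rho_y^T\Delta y\approx0$, then $\|\rho_y\|\approx0$.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:proj} on $C_y$ twice: with $u=y+f_y$ and $z=y$, and with $u=y+\alpha(f_y+\varepsilon_y)$ and $z=y+\rho_y$. This gives
\[
\|\rho_y\|^2\le\rho_y^Tf_y,\quad(\rho_y-\alpha\Delta y)^T(f_y+\varepsilon_y-\Delta y)\le0.
\]
Therefore $\|\rho_y\|^2\le\rho_y^T\Delta y-\rho_y^T\varepsilon_y+O(\alpha)$. The right side is $\approx0$ by the hypothesis and~\eqref{eq:mart}.
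\end{proof}

\medskip\noindent\textbf{Step 1: Distance to a stationary point.}
Let $p\in{\cal P}$. Since $(x-p)^Tf(p)\le0$, we have $(x-p)^Tf(x)\le-Q(x-p)$. Expanding $\|x_{k+1}-p\|^2\le\|x_k-p+\alpha_k(f(x_k)+\varepsilon_k)\|^2$ then gives
\begin{equation}\label{eq:fejer}
\Delta\|x-p\|^2+2Q(x-p)\le e(p),
\end{equation}
where $e(p):=2(x-p)^T\varepsilon+\alpha\|f+\varepsilon\|^2$. By~\eqref{eq:steps} and~\eqref{eq:mart}, the series $\sum_k\alpha_ke_k(p)$ converges on our path for every $p$. Taking $p=x^*$ yields $Q(x-x^*)\approx0$. By~\eqref{eq:Q},
\begin{equation}\label{eq:settle}
\|\theta-\theta^*\|\approx0,\qquad\|v-v^*\|\approx0.
\end{equation}

\medskip\noindent\textbf{Step 2: The blocks $\theta$ and $v$.}
Let $y\in\{\theta,v\}$, and let $h:C\to{\mathbb R}^{Nq}$ be Lipschitz. The product rule for differences reads
\[
\Delta[h^T(y-y^*)]=h^T\Delta y+(\Delta h)^T(y-y^*)+\alpha(\Delta h)^T\Delta y.
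\]
The left side is $\approx0$. So are the last two terms, by~\eqref{eq:settle} and the boundedness of $\Delta h$ and $\Delta y$. Thus
\begin{equation}\label{eq:parts}
h^T\Delta\theta\approx0,\quad h^T\Delta v\approx0\quad\text{for all Lipschitz }h.
\end{equation}
With $h=\rho_y$, Lemma~\ref{lem:res} gives $\|\rho_\theta\|\approx0$ and $\|\rho_v\|\approx0$.

\medskip\noindent\textbf{Step 3: The block $\mu$.}
Fix a coordinate $j$. The $j$-th side of $C_v$ contains $[v^*]_j=0$ and has positive length. It therefore contains $\sigma\delta$ for some $\sigma\in\{1,-1\}$ and $\delta>0$. Put $g:=\sigma[\bar Lw]_j$. Since $\Gamma_{C_v}(\bar Lw)=v+\rho_v$,
\begin{align}
\min(g^+,\delta)&\le\|\Gamma_{C_v}(\bar Lw)-v^*\|\label{eq:sign}\\
&\le\|\rho_v\|+\|v-v^*\|\approx0.\nonumber
\end{align}
As $g$ is bounded, $g^+$ is at most a constant times $\min(g^+,\delta)$. Hence $g^+\approx0$.

Now put $a:=\sigma[\Delta\mu]_j$. We have $a\approx0$ because $\mu$ is bounded. The update of $\mu$ has no noise, and clipping can only shorten a step, so $a$ lies between $0$ and $g$. Consequently
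\[
|a|=2a^+-a\le2g^+-a\approx0.
\]
Summing over $j$ gives $\|\Delta\mu\|\approx0$. Since $\rho_\mu$ is bounded, Lemma~\ref{lem:res} gives $\|\rho_\mu\|\approx0$.

\medskip\noindent\textbf{Step 4: The block $w$.}
Define
\[
\Psi(x):=w^Tf_w(x)-\tfrac12{\rm dist}(w+f_w(x),C_w)^2.
\]
The map $f_w$ is affine and does not depend on $w$. By~\eqref{eq:dist}, $\nabla\Psi$ is therefore Lipschitz, and
\[
\nabla_w\Psi=f_w-\big(w+f_w-\Gamma_{C_w}(w+f_w)\big)=\rho_w.
\]
Since $\Psi$ is bounded on $C$, Taylor's formula gives
\[
0\approx\Delta\Psi=\sum_y(\nabla_y\Psi)^T\Delta y+O(\alpha)\approx\rho_w^T\Delta w.
\]
Here the terms $y=\theta,v$ drop out by~\eqref{eq:parts}, and the term $y=\mu$ drops out because $\|\Delta\mu\|\approx0$. Lemma~\ref{lem:res} gives $\|\rho_w\|\approx0$.

\medskip\noindent\textbf{Step 5: Convergence.}
Steps 2--4 show that $\|\rho\|\approx0$, so $\liminf_k\|\rho(x_k)\|=0$. By compactness, a subsequence of $x_k$ converges to a zero $p$ of $\rho$, that is, to some $p\in{\cal P}$. Multiply~\eqref{eq:fejer} for this $p$ by $\alpha_k$ and sum from $k=m$. Since $Q\ge0$,
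\[
\limsup_{n\to\infty}\|x_n-p\|^2\le\|x_m-p\|^2+\sum_{k\ge m}\alpha_ke_k(p).
\]
The right side tends to zero as $m\to\infty$ along the subsequence. Hence $x_k\to p$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Let $p=(\theta,v,\mu,w)\in{\cal P}$ be the limit of $x_k$. By~\eqref{eq:settle}, $\theta=\theta^*$ and $v=0$. The normal cone at an interior point is $\{0\}$. Thus, if $\theta^*$ is interior to $C_\theta$, then $0=f_\theta(p)=B(w^*-w)$, and so $w=w^*$. If also $w^*$ is interior to $C_w$, then $0=f_w(p)=B^T\theta^*-\bar L\mu$, and so $\mu\in{\cal F}$. \hfill$\blacksquare$

\end{document}
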